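\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\fsim}{\succcurlyeq}
\newcommand{\pos}[1]{\left[#1\right]_+}
\DeclareMathOperator{\rct}{rct}
\DeclareMathOperator{\dem}{dem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\title{A speed-optimal deadline-ordered scheduler\\ for identical multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Phillips, Stein, Torng and Wein showed that global EDF, run at speed $2-1/m$, schedules every job set that is feasible on $m$ identical unit-speed processors. Lam and To lowered the speed to $2-2/(m+1)$ with another online algorithm. Speed $e/(e-1)\approx1.582$ was announced to suffice in 2011, but has since been recorded as a conjecture. In this paper, we prove that bound as one point of an exact trade-off between speed and number of processors. For independent sequential jobs with known execution times and free preemption and migration, we give an online scheduler that uses $M$ processors of speed
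  \[
    \frac{1}{1-(1-1/m)^M}
  \]
  and meets all deadlines of every job set feasible on $m$ unit-speed processors. The scheduler only looks at the order of the deadlines. Among such schedulers, this speed is the least possible for all $m\geq2$ and $M\geq1$. The proof is a simulation relation between the multiprocessor and a single-server queue. For sporadic constrained-deadline tasks, we obtain a polynomial-time schedulability test with speedup factor $e/(e-1)+\varepsilon$.
\end{abstract}

\section{Introduction}

We study the online scheduling of hard real-time jobs, and of the sporadic tasks that generate them, upon identical multiprocessors. On one processor, EDF meets all deadlines whenever this is possible. On two or more, no online scheduler has this property, even if it knows the sporadic task set in advance~\cite{FGB}.

One response is to analyse each task set exactly. Baker and Cirinei~\cite{BC07} reduced schedulability to reachability in an automaton. Lindstr\"om, Geeraerts and Goossens~\cite{LGG} sped up the search with a \emph{simulation relation}, that is, a comparison between states that survives both job requests and clock ticks. The automaton is nevertheless exponential, and a negative answer does not suggest a better scheduler.

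Another response is to ask how much faster the processors must be for one scheduler, with one efficient test, to handle \emph{every} feasible system. For global EDF the answer tends to $2$ as the platform grows. In this paper, we bring this factor down to $e/(e-1)$ by using a simulation relation to \emph{construct} a scheduler. The relation compares the multiprocessor with a much simpler system, a single-server queue that never misses a deadline on feasible inputs. The scheduler makes any move that preserves the relation.

\paragraph{Related work.}
Suppose that the input is feasible on $m$ unit-speed processors and that the online scheduler has $M$ processors. For $M=m$, Phillips \emph{et al.}~\cite{PSTW} proved that speed $2-1/m$ suffices for EDF, and that every online scheduler needs speed at least $6/5$. For $M\geq m$, Lam and To~\cite{LT} obtained speed $1+(m-1)/M$ for EDF and $1+(m-1)^2/(mM-1)$ for a new algorithm. The latter equals $2-2/(m+1)$ when $M=m$. They also introduced the \emph{yardstick schedule}, of which our queue is a version. Finally, they proved the lower bound $1/(1-(1-1/m)^m)$ for \emph{deadline-ordered} schedulers, which like EDF see only the relative order of deadlines.

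Anand, Garg and Megow~\cite{AGM} announced that speed $e/(e-1)$ suffices for $M=m$, by a deadline-ordered algorithm that follows the predicted future of the yardstick. That statement, and the idea of using this prediction, are theirs. The most recent account of the problem that we know, by B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV}, records the bound as a conjecture and names $2-2/(m+1)$ as the best proven one. Our scheduler is different from that of~\cite{AGM}, and our proof uses no claim from it. In another direction, unit speed is attainable with $O(m\log m)$~\cite{CMS} and even $O(m\log\log m)$~\cite{IMPS} processors, by algorithms that use the values of the deadlines. We do not improve on these two results.

For sporadic tasks, Bonifaci, Marchetti-Spaccamela and Stiller~\cite{BMS} gave a polynomial-time test for EDF with speedup factor $2-1/m+\varepsilon$. It is based on a necessary condition that goes back to Baker and Cirinei~\cite{BC06}. A correct online scheduler for a given task set can be synthesised, when one exists, in exponential time~\cite{BM,GGN}.

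We also borrow the geometric processor profile that Chen, van Vliet and Woeginger~\cite{CVW} used to minimise the makespan when jobs are presented one by one and have no release times.

\paragraph{This research.}
For a real $\mu>1$ and an integer $M\geq1$, let
\[
  s(\mu,M)=\frac{1}{1-(1-1/\mu)^M}.
\]
We consider independent sequential jobs whose execution times are known at release, with preemption and migration at no cost. Our main contribution is a deadline-ordered online scheduler that meets, on $M$ processors of speed $s(m,M)$, all deadlines of every job set feasible on $m\geq2$ unit-speed processors (Theorem~\ref{thm:main}). No deadline-ordered scheduler does so at a lower speed (Theorem~\ref{thm:lower}).

In particular $s(m,m)<e/(e-1)$. Moreover, speed $1+\varepsilon$ is reached with $\lceil m\ln(1+1/\varepsilon)\rceil$ processors, where the bounds of~\cite{LT} require about $m/\varepsilon$. Table~\ref{tab} gives some values. For sporadic constrained-deadline tasks, we derive a polynomial-time test with speedup factor $(1+\varepsilon)s(m,M)$ (Theorem~\ref{thm:test}).

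The body of the paper assumes integer release times and deadlines. For real ones, the same speed suffices with processor sharing, and any larger speed suffices without it.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & EDF & Lam and To & This paper\\\hline
$M=m=2$ & 1.500 & 1.333 & 1.333\\
$M=m=4$ & 1.750 & 1.600 & 1.463\\
$M=m=8$ & 1.875 & 1.778 & 1.523\\
$M=m\to\infty$ & 2 & 2 & 1.582\\
$M=2m\to\infty$ & 1.500 & 1.500 & 1.157\\
$M=3m\to\infty$ & 1.333 & 1.333 & 1.052
\end{tabular}
\caption{Sufficient speed on $M$ processors for job sets feasible on $m$ unit-speed processors (rounded).}
\label{tab}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:problem} fixes the model and a necessary condition for feasibility. Section~\ref{sec:queue} describes the queue and attaches a \emph{horizon} to each of its jobs. Section~\ref{sec:plans} determines which amounts of work can be planned within given horizons. Section~\ref{sec:sim} defines the simulation relation and derives the scheduler. Section~\ref{sec:results} contains the lower bound and the schedulability test, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:flow} proves a lemma of Section~\ref{sec:plans}, and Appendix~\ref{app:dense} treats dense time.

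\section{Problem definition}
\label{sec:problem}

A \emph{job} $j$ has a release time $r_j$, an execution time $C_j>0$ and an absolute deadline $d_j$. Release times and deadlines are nonnegative integers, and finitely many jobs are released at each instant. Jobs are independent. They may be preempted and migrated at any moment, also inside a time unit, but never run on two processors at once. A job that finishes before using $C_j$ is handled by idling in its place. We write $\pos{x}$ for $\max\{x,0\}$.

A processor of speed $s$ performs $s$ units of work per time unit. By McNaughton's wrap-around rule~\cite{McN}, amounts of work $w_j\geq0$ can be executed in one time unit on $M$ such processors iff
\begin{equation}\label{eq:mcn}
  w_j\leq s\ \text{ for all } j,\qquad\text{and}\qquad \sum_j w_j\leq sM.
\end{equation}

A job set is \emph{feasible on $m$ processors} if some schedule on $m$ unit-speed processors, chosen with full knowledge of the set, meets all deadlines. An \emph{online} scheduler knows $m$, but learns of a job only at its release. We fix a \emph{priority order} on the jobs, by nondecreasing deadline and with ties broken arbitrarily. An online scheduler is \emph{deadline-ordered} if, at the release of $j$, it is told only $C_j$ and the position of $j$ in this order among the jobs released so far.

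\begin{definition}[Demand condition]
  A job set satisfies the \emph{demand condition with capacity $\mu$} iff, for all instants $t\leq d$,
  \begin{equation}\label{eq:demand}
    \sum_{j:\,d_j\leq d}\min\bigl\{C_j,\pos{r_j+C_j-t}\bigr\}\leq\mu(d-t).
  \end{equation}
\end{definition}

Every job set feasible on $m$ processors satisfies this condition with $\mu=m$. Indeed, at unit speed job $j$ receives at most $\pos{t-r_j}$ units of work before $t$, so its term in~\eqref{eq:demand} has to be executed in $[t,d)$. This is the only consequence of feasibility that we use. Taking $t=d=d_j$ shows that the condition implies $r_j+C_j\leq d_j$.

From now on we fix $\mu>1$ and $M\geq1$, and we put $q=1-1/\mu$ and $s=s(\mu,M)$. Thus $s>1$ and
\begin{equation}\label{eq:geom}
  s\sum_{i=0}^{M-1}q^i=\mu .
\end{equation}

\section{Formal definition of the reference queue}
\label{sec:queue}

From its release on, each job feeds its work into a queue at the rate of one unit per time unit. A single server removes $\mu$ units per time unit, in priority order. The server may spend its whole capacity on one job, so it does not produce a legal multiprocessor schedule.

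\begin{definition}[Queue states]
  A \emph{queue state} $S$ is a list of jobs $1,\dots,n$, from highest to lowest priority. Each job has a \emph{lag} $\ell_j\geq0$, which is its work waiting in the queue, and a \emph{future work} $f_j\geq0$, which it has not fed in yet. The initial state is the empty list.
\end{definition}

As in the automaton of~\cite{BC07,LGG}, there are two kinds of transitions.

\begin{definition}[Transitions]\label{def:trans}
  A \emph{request transition} inserts a new job $k$ at its place in the list, with $\ell_k=0$ and $f_k=C_k$. For a \emph{clock-tick transition}, let
  \[
    \varphi_j=\min\{f_j,1\},\qquad N_j=\sum_{i\leq j}(\ell_i+\varphi_i).
  \]
  The successor $S^+$ is given by $f_j^+=f_j-\varphi_j$ and $\sum_{i\leq j}\ell_i^+=\pos{N_j-\mu}$ for all $j$.
\end{definition}

At each instant, the queue takes one request transition per released job and then a clock tick.

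\begin{lemma}\label{lem:queue}
  Under the demand condition with capacity $\mu$, at time $d_j$ we have $\ell_i=f_i=0$ for $i=j$ and for every job $i$ of higher priority than $j$.
\end{lemma}

\begin{proof}
  Let $J$ be the set of these jobs and let $d=d_j$. Each $i\in J$ has $r_i+C_i\leq d_i\leq d$, so $f_i=0$ at time $d$. Let $L(t)$ be the total lag of $J$ at time $t$, and let $\Phi(t)$ be the work that $J$ feeds in during $[t,t+1)$. Then $L(0)=0$ and $L(t+1)=\pos{L(t)+\Phi(t)-\mu}$. Suppose that $L(d)>0$, and let $t<d$ be the last instant with $L(t)=0$. Then $L(d)=\sum_{u=t}^{d-1}\Phi(u)-\mu(d-t)$. The sum is at most the left-hand side of~\eqref{eq:demand}, so $L(d)\leq0$, a contradiction.
\end{proof}

A real scheduler cannot imitate the server when the latter clears a large lag in a short time. It has to work ahead, and the next definition says how far.

\begin{definition}[Horizons]
  The \emph{horizons} of a queue state are given by $X_0=0$ and
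  \begin{equation}\label{eq:horizon}
    \mu(X_j-X_{j-1})=\ell_j+\min\{f_j,X_j\}.
  \end{equation}
  The \emph{deferred work} of job $j$ is $h_j=f_j-\min\{f_j,X_j\}$.
\end{definition}

Equation~\eqref{eq:horizon} reads $\psi_j(X_j)=\mu X_{j-1}+\ell_j$, where $\psi_j(x)=\mu x-\min\{f_j,x\}$. Since $\mu>1$, the function $\psi_j$ is an increasing bijection of $[0,\infty)$. The horizons are thus well defined, and $0\leq X_1\leq\dots\leq X_n$.

Intuitively, $X_j$ is the time that the server needs to clear the lags of jobs $1,\dots,j$ if no request occurs, and $h_j$ is the work that $j$ will feed in only after that time. When a horizon grows, some deferred work ceases to be deferred, which in turn pushes the later horizons. The following lemma controls this cascade.

\begin{lemma}\label{lem:cascade}
  Let $X'_k\geq X_k$, and let $X'_{k+1},\dots,X'_n$ satisfy~\eqref{eq:horizon} with the same $\ell_j$ and $f_j$ as $X_{k+1},\dots,X_n$. Put $Z_j=X'_j-X_j$ for $j\geq k$, and $p_j=\min\{f_j,X'_j\}-\min\{f_j,X_j\}$ for $j>k$. Then:
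  \begin{enumerate}
  \item for all $j>k$, $p_j=\mu(Z_j-Z_{j-1})$ and $qZ_j\leq Z_{j-1}\leq Z_j$;
  \item if $X'_k\geq\mu Z_k$, then $X'_j\geq\mu Z_j$ for all $j\geq k$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  As each $\psi_j$ is increasing, $Z_j\geq0$ by induction. Hence $0\leq p_j\leq Z_j$. Subtracting the two instances of~\eqref{eq:horizon} gives $p_j=\mu(Z_j-Z_{j-1})$, and the first point follows.

  For the second point, we show $X_j\geq(\mu-1)Z_j$ by induction on $j\geq k$. If $p_j=0$, then $Z_j=Z_{j-1}$ and $X_j\geq X_{j-1}$. If $p_j>0$, then $f_j>X_j$. In that case~\eqref{eq:horizon} gives $X_j\geq X_{j-1}/q$, while $Z_j\leq Z_{j-1}/q$. In both cases the inequality passes from $j-1$ to $j$.
\end{proof}

\section{Planning work within horizons}
\label{sec:plans}

Let us now turn to the $M$ real processors, numbered $0,\dots,M-1$. A job with horizon $X$ will be allowed on processor $i$ only during the next $q^iX$ time units. This staircase, taken from~\cite{CVW}, frees the processors one after another, which leaves room for long jobs of lower priority.

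\begin{definition}[Plan]
  Consider a finite list of items with works $a_j\geq0$ and nondecreasing horizons $X_j\geq0$. A \emph{plan} for $(a,X)$ is a family of piecewise constant functions $y_{ji}(u)\geq0$ of $u\geq0$, for $0\leq i<M$, such that:
  \begin{enumerate}
  \item $\sum_i y_{ji}(u)\leq1$ for every item $j$, and $\sum_j y_{ji}(u)\leq1$ for every processor $i$;
  \item $y_{ji}(u)=0$ whenever $u\geq q^iX_j$;
  \item $s\sum_i\int_0^\infty y_{ji}(u)\,du=a_j$ for every item $j$.
  \end{enumerate}
\end{definition}

Here $y_{ji}(u)$ is the share of processor $i$ given to $j$ at $u$ time units from now. If a plan exists, then $a_j\leq sX_j$. A plan still exists after we decrease works, delete items or add items of zero work.

The existence of a plan has a closed-form description. For a nonnegative sequence $x=(x_0,x_1,\dots)$, let
\[
  U_i(x)=\min_{0\leq l\leq i}q^{\,i-l}x_l,\qquad R(x)=\sum_{i=0}^{M-1}U_i(x).
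\]
Equivalently, $U_0(x)=x_0$ and $U_i(x)=\min\{x_i,qU_{i-1}(x)\}$. For a set $A$ of items, let $a(A)=\sum_{j\in A}a_j$. Let $X[A]$ be the sequence of the horizons of $A$, listed \emph{from the last item to the first} and followed by zeros. The next lemma is an application of the max-flow min-cut theorem (proof in Appendix~\ref{app:flow}).

\begin{lemma}\label{lem:flow}
  $(a,X)$ has a plan iff $a(A)\leq sR(X[A])$ for every set $A$ of items.
\end{lemma}

We need three tools for building plans. The first one adds plans.

\begin{lemma}\label{lem:sum}
  If $(a,X)$ and $(p,Z)$, on the same list of items, have plans, then so has $(a+p,X+Z)$.
\end{lemma}

\begin{proof}
  We have $(X+Z)[A]=X[A]+Z[A]$. As a minimum of linear functions, $U_i$ satisfies $U_i(x+z)\geq U_i(x)+U_i(z)$. Apply Lemma~\ref{lem:flow}.
\end{proof}

The second one plans the work uncovered by a cascade. It also accounts for the capacity $\mu Z_k$ that the cascade leaves unused.

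\begin{lemma}\label{lem:stairs}
  Let $Z_k,\dots,Z_n\geq0$ satisfy $qZ_j\leq Z_{j-1}\leq Z_j$ for $j>k$. Consider $M$ items called \emph{fillers}, with horizon $Z_k$ and works $sq^iZ_k$ for $0\leq i<M$. Let them be followed by items $j=k+1,\dots,n$ with horizons $Z_j$ and works $\mu(Z_j-Z_{j-1})$. This list has a plan, and the fillers have total work $\mu Z_k$.
\end{lemma}

\begin{proof}
  Give processor $i$ to the $i$th filler during $[0,q^iZ_k)$, and to item $j$ during $[q^iZ_{j-1},q^iZ_j)$. The intervals on one processor are disjoint. So are the intervals of one item, because $q^{i+1}Z_j\leq q^iZ_{j-1}$. The amounts of work follow from~\eqref{eq:geom}.
\end{proof}

The third tool is the key step. When a job is released, we want to give it the work of all the fillers. But the fillers run in parallel, and the job cannot. The lemma shows that the exchange is still possible if the new horizons are at least $\mu$ times their increase.

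\begin{lemma}[Insertion]\label{lem:insert}
  Let $x$, $x'$ and $z$ be nonnegative sequences and let $b\geq0$. Suppose that
  \[
    x'_i\geq x_i+z_i\ \text{ and }\ x'_i\geq\mu z_i\quad\text{for } i\leq b,
    \qquad\qquad x'_{i+1}=x_i\quad\text{for } i\geq b.
  \]
  Then $R(x')\geq R(x)+R(z)$.
\end{lemma}

\begin{proof}
  Write $U_i$, $U'_i$ and $V_i$ for $U_i(x)$, $U_i(x')$ and $U_i(z)$. The hypotheses give
  \begin{equation}\label{eq:two}
    U'_i\geq U_i+V_i\qquad\text{and}\qquad U'_i\geq\mu V_i
  \end{equation}
  for all $i\leq b$. If $b\geq M-1$ we are done. Otherwise, let $c\in\{b,\dots,M-1\}$ be the largest index such that $U'_i=qU'_{i-1}$ for all $b<i\leq c$. Since $U_i\leq qU_{i-1}$ and $V_i\leq qV_{i-1}$, the inequalities~\eqref{eq:two} hold for all $i\leq c$.

  We claim that $U'_{i+1}\geq U_i$ for $c\leq i\leq M-2$. For $i=c$, the choice of $c$ gives $U'_{c+1}=x'_{c+1}=x_c\geq U_c$. For $i>c$, induction gives
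  \[
    U'_{i+1}=\min\{x_i,qU'_i\}\geq\min\{x_i,qU_{i-1}\}=U_i.
  \]
  Summing the claim and~\eqref{eq:two}, we obtain
  \[
    R(x')-R(x)\geq\sum_{i<c}V_i+U'_c-U_{M-1}.
  \]
  Let $\theta=q^{M-1-c}$. Then $U_{M-1}\leq\theta U_c\leq\theta(U'_c-V_c)$. Using $U'_c\geq\mu V_c$, we get
  \[
    U'_c-U_{M-1}\geq(1-\theta)U'_c+\theta V_c
    \geq\mu(1-q\theta)V_c
    =\sum_{i=c}^{M-1}q^{\,i-c}V_c
    \geq\sum_{i=c}^{M-1}V_i .\qedhere
  \]
\end{proof}

\section{Horizon simulation relation}
\label{sec:sim}

The state of the real system is the vector $\rct$ of the remaining execution times of the jobs in the list. We relate it to the queue by asking that all work that is not deferred can be planned.

\begin{definition}[Horizon relation]
  Let $S$ be a queue state with horizons $X$ and deferred works $h$. The \emph{exposed work} of job $j$ is $a_j=\pos{\rct_j-h_j}$. We write $\rct\fsim S$ iff $(a,X)$ has a plan.
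\end{definition}

This is a simulation relation: the real system can answer every transition of the queue.

\begin{theorem}\label{thm:sim}
  Suppose that $\rct\fsim S$.
  \begin{enumerate}
  \item Let $S'$ result from the request of a job $k$, and let $\rct'$ extend $\rct$ by $\rct'_k=C_k$. Then $\rct'\fsim S'$.
  \item Let $S^+$ be the clock-tick successor of $S$. There are amounts $w_j\geq0$ satisfying~\eqref{eq:mcn} such that $\rct^+\fsim S^+$, where $\rct^+_j=\pos{\rct_j-w_j}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  \emph{Request transitions.} Regard $k$ as already present in $S$, with $\ell_k=f_k=\rct_k=0$. Then $X_k=X_{k-1}$ and $a_k=0$, and nothing else changes. Let $X'$ be the horizons of $S'$ and let $Z=X'-X$.

  For $j<k$ we have $Z_j=0$, and we put $p_j=0$. We put $p_k=\min\{C_k,X'_k\}$, so that~\eqref{eq:horizon} gives
  \[
    \mu Z_k=p_k\leq X'_k.
  \]
  For $j>k$ we define $p_j$ as in Lemma~\ref{lem:cascade}, both points of which apply. The new job has exposed work $p_k$, and the deferred work of any other job $j$ decreases by $p_j$. The new exposed works are therefore at most $a+p$. By Lemma~\ref{lem:flow}, it suffices to prove, for every set $A$ of jobs, that
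  \begin{equation}\label{eq:goal}
    a(A)+p(A)\leq sR(X'[A]).
  \end{equation}

  Assume first that $k\notin A$. Let $p^\circ$ be $p$ with its $k$th entry set to zero. Lemma~\ref{lem:stairs}, with the fillers deleted, gives a plan for $(p^\circ,Z)$. By Lemma~\ref{lem:sum}, $(a+p^\circ,X')$ has a plan, and~\eqref{eq:goal} follows.

  Assume now that $k\in A$. Let $B=\{j\in A\mid j>k\}$ and $b=|B|$. Put $x=X[A\setminus\{k\}]$ and $x'=X'[A]$. Let $z$ list the $Z_j$ for $j\in B$ from last to first, then $M$ copies of $Z_k$, then zeros. Applying Lemma~\ref{lem:flow} to the plan for $(a,X)$, and to the set formed by $B$ and the fillers in Lemma~\ref{lem:stairs}, we get
  \[
    a(A)=a(A\setminus\{k\})\leq sR(x),\qquad p(A)=p(B)+\mu Z_k\leq sR(z).
  \]
  Let us check the hypotheses of Lemma~\ref{lem:insert}.
  \begin{itemize}
  \item For $i<b$ we have $x'_i=x_i+z_i$. Also $x'_b=X_k+Z_k\geq x_b+z_b$.
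  \item For $i\leq b$ we have $x'_i\geq\mu z_i$, by the second point of Lemma~\ref{lem:cascade}.
  \item For $i\geq b$ we have $x'_{i+1}=x_i$, since the horizons before $k$ are unchanged.
  \end{itemize}
  Hence $R(x')\geq R(x)+R(z)$, which gives~\eqref{eq:goal}.

  \medskip
  \emph{Clock-tick transitions.} We use $\varphi_j$ and $N_j$ from Definition~\ref{def:trans}, with $N_0=0$. Let $X^+$ and $h^+$ be the horizons and deferred works of $S^+$. Let $k\geq0$ be the largest index with $N_k\leq\mu$. We first describe the effect of the tick on the jobs up to $k$ and on the jobs after $k$, and then choose the $w_j$.

  \emph{Jobs $j\leq k$.} These jobs have $\ell^+_j=0$, hence $X^+_j=0$ and $h^+_j=f_j-\varphi_j$. We have $X_j\leq N_j/\mu\leq1$ by induction on $j$, because
  \[
    \psi_j(N_j/\mu)\geq N_j-\varphi_j=N_{j-1}+\ell_j\geq\mu X_{j-1}+\ell_j=\psi_j(X_j).
  \]
  Put $p_j=\varphi_j-\min\{f_j,X_j\}$. Then $0\leq p_j\leq1-X_j$ and $h^+_j=h_j-p_j$. Put also $X'_k=N_k/\mu$ and $Z_k=X'_k-X_k\geq0$. Summing~\eqref{eq:horizon} over $j\leq k$ yields
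  \begin{equation}\label{eq:fill}
    \sum_{j\leq k}p_j=\mu Z_k.
  \end{equation}

  \emph{Jobs $j>k$.} Put $X'_j=X^+_j+1$. We have $\ell^+_{k+1}=N_{k+1}-\mu$, and $\ell^+_j=\ell_j+\varphi_j$ for $j>k+1$. In both cases, equation~\eqref{eq:horizon} for $S^+$ becomes
  \[
    \mu(X'_j-X'_{j-1})=\ell_j+\varphi_j+\min\{f_j-\varphi_j,X^+_j\}=\ell_j+\min\{f_j,X'_j\}.
  \]
  So the first point of Lemma~\ref{lem:cascade} applies, and we take $Z_j$ and $p_j$ from it. Again $h^+_j=f_j-\min\{f_j,X'_j\}=h_j-p_j$.

  \emph{Choice of the amounts.} Place the fillers of Lemma~\ref{lem:stairs} in front of the list of jobs. Extend the plan for $(a,X)$ by giving the fillers work $0$ and horizon $0$. Extend the plan of Lemma~\ref{lem:stairs} by giving the jobs $j\leq k$ work $0$ and horizon $Z_k$. By Lemma~\ref{lem:sum}, there is a plan $y$ for the following list:
  \[
  \begin{array}{l|ccc}
    & \text{fillers} & j\leq k & j>k\\\hline
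    \text{work} & \mu Z_k\text{ in total} & a_j & a_j+p_j\\
    \text{horizon} & Z_k & X_j+Z_k & X^+_j+1
  \end{array}
  \]
  For $j>k$, let $w_j$ be the work that $y$ gives to $j$ during $[0,1)$, so that $w_j\leq s$. For $j\leq k$, let $w_j=a_j+p_j$, so that $w_j\leq sX_j+1-X_j\leq s$.

  The horizons in the first two columns are at most $X'_k\leq1$, so $y$ performs all the work of these columns during $[0,1)$. By~\eqref{eq:fill}, that work equals $\sum_{j\leq k}w_j$. Thus $\sum_jw_j$ is the total work of $y$ in $[0,1)$, which is at most $sM$. This proves~\eqref{eq:mcn}.

  Since $h^+_j=h_j-p_j$, the new exposed work of $j$ is at most $a_j+p_j-w_j$. For $j\leq k$ this is zero. For $j>k$ it is exactly the work delivered by the shifted functions $u\mapsto y_{ji}(u+1)$. These vanish for $u\geq q^i(X^+_j+1)-1$, and hence for $u\geq q^iX^+_j$. They form a plan for the horizons $X^+$, so $\rct^+\fsim S^+$.
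\end{proof}

Theorem~\ref{thm:sim} leads to Algorithm~\ref{algo}. The algorithm never reads the value of a deadline.

\begin{algorithm}[ht]
  $S\leftarrow$ the empty list\;
  \For{$t=0,1,2,\dots$}{
    \ForEach{job $k$ released at time $t$}{
      apply the request of $k$ to $S$, and set $\rct_k\leftarrow C_k$\;
    }
    compute the amounts $w_j$ of Theorem~\ref{thm:sim} by a maximum flow\;
    execute $\min\{w_j,\rct_j\}$ units of each job $j$ in $[t,t+1)$ by McNaughton's rule\;
    $S\leftarrow S^+$ and $\rct\leftarrow\rct^+$\;
    delete the jobs with $\ell_j=f_j=\rct_j=0$\;
  }
  \caption{Horizon scheduler with capacity $\mu$.\label{algo}}
\end{algorithm}

\begin{theorem}\label{thm:main}
  Let $\mu>1$ and $M\geq1$. On $M$ processors of speed $s(\mu,M)$, Algorithm~\ref{algo} meets all deadlines of every job set that satisfies the demand condition with capacity $\mu$. With $\mu=m\geq2$, this includes every job set feasible on $m$ unit-speed processors.

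  If $\mu$ is rational, execution times are integers and the list never holds more than $n$ jobs, then each iteration takes time polynomial in $n$, $M$ and the bit sizes of $\mu$ and of the execution times.
\end{theorem}

\begin{proof}
  The relation $\rct\fsim S$ holds for the empty list, and transitions preserve it by Theorem~\ref{thm:sim}. Deleting a job with $\ell_j=f_j=0$ changes no other horizon, so it also preserves the relation. Suppose that job $j$ is still in the list at time $d_j$. By Lemma~\ref{lem:queue}, $X_j=h_j=0$ at that time. Hence $\rct_j=a_j\leq sX_j=0$.

  An iteration solves~\eqref{eq:horizon} for $S$ and $S^+$ and computes one maximum flow in the polynomial-size network of Appendix~\ref{app:flow}. It remains to check that the numbers do not grow from one iteration to the next. Write $\mu=P/Q$ with integers $P>Q\geq1$. Every $f_j$ is an integer and every $\ell_j$ is a multiple of $1/Q$. By~\eqref{eq:horizon}, $X_j$ is at most the sum of the execution times in the list, and it is a multiple of $(P(P-Q))^{-j}$. Let $G$ be the product of $(P(P-Q))^nP^M$ and the denominator of $s$. If all $\rct_j$ are multiples of $1/G$, then so are all finite capacities of the network. By flow integrality we can take all $w_j$, and hence all $\rct^+_j$, to be multiples of $1/G$ as well.
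\end{proof}

As an example, let $\mu=M=2$, so that $q=1/2$ and $s=4/3$. Release three jobs with execution times $1,1,2$ at time $0$, in this priority order and all with deadline $2$. EDF at speed $4/3$ starts the third job at time $3/4$ and misses its deadline. In the first tick of Algorithm~\ref{algo}, we have $k=2$, $Z_2=1$ and $Z_3=2$. The fillers take processor $0$ during $[0,1)$ and processor $1$ during $[0,1/2)$, and their two units of work go to the first two jobs. The third job receives $2/3$ in the first time unit and $4/3$ in the second, and finishes on time.

\section{Optimality and schedulability results}
\label{sec:results}

We first show that the speed in Theorem~\ref{thm:main} cannot be lowered within its class. The bound for $M=m$ is due to Lam and To~\cite{LT}, and the geometric instance also appears in~\cite{CVW}. We include the short argument for all $M$.

\begin{theorem}\label{thm:lower}
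  Let $m\geq2$, $M\geq1$ and $\sigma<s(m,M)$. On $M$ processors of speed $\sigma$:
  \begin{enumerate}
  \item some job set that satisfies the demand condition with capacity $m$ has no valid schedule, even offline;
  \item every deterministic deadline-ordered scheduler fails on some job set feasible on $m$ unit-speed processors.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $q=1-1/m$ and $c_k=(m-1)^Mq^{-k}$ for $0\leq k\leq M$; these are integers. At time $0$, release $m$ jobs with execution time $c_0$, followed in priority order by one job with execution time $c_k$ for each $k=1,\dots,M$. Let $J_k$ consist of the first $m+k$ jobs. Its total work is $mc_k$ and its longest job has length $c_k$. By McNaughton's rule, $J_k$ can be completed by time $c_k$ on $m$ unit-speed processors.

  Give each job a deadline equal to its execution time. The jobs with deadline at most $d$, if any, form a set $J_k$ with $c_k\leq d$. This set is feasible with the common deadline $d$, so~\eqref{eq:demand} holds. In a valid schedule, the number of jobs running at time $u$ is at most $M$, and at most the number of deadlines after $u$. Integrating over $u$, the total processing time is at most the sum of the $M$ largest deadlines. Hence
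  \[
    mc_M\leq\sigma\sum_{k=1}^Mc_k=\sigma c_M\sum_{i=0}^{M-1}q^i,
  \]
  that is, $\sigma\geq s(m,M)$. This proves the first point.

  A deadline-ordered scheduler therefore leaves some $J_k$ unfinished at time $c_k$ on this input. Now give the jobs of $J_k$ the deadline $c_k$, and give all other jobs the deadline $mc_M$. The new set is feasible on $m$ processors, by running the other jobs one at a time after $J_k$. It has the same priority order, so the scheduler behaves as before and misses a deadline.
\end{proof}

Let us now consider a set $\tau$ of sporadic tasks $\tau_i=(C_i,D_i,T_i)$, with positive integer parameters $C_i\leq D_i\leq T_i$. Task $\tau_i$ releases jobs with execution time $C_i$ and relative deadline $D_i$, at least $T_i$ time units apart. The set $\tau$ is \emph{feasible} if every job set that it can generate is feasible. Algorithm~\ref{algo} needs only the demand condition, which can be approximated in the manner of~\cite{BC06,BMS}.

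\begin{theorem}\label{thm:test}
  Let $m\geq2$ and $M\geq1$, and let $\varepsilon>0$ be rational. In time polynomial in the input size and $1/\varepsilon$, one can correctly report one of the following about a sporadic constrained-deadline task set $\tau$:
  \begin{enumerate}
  \item $\tau$ is not feasible on $m$ unit-speed processors;
  \item Algorithm~\ref{algo} with $\mu=(1+\varepsilon)m$ meets all deadlines of $\tau$ on $M$ processors of speed $(1+\varepsilon)s(m,M)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let
  \[
    \dem_i(x)=\sum_{k\geq0}\min\bigl\{C_i,\pos{x-kT_i-D_i+C_i}\bigr\}.
  \]
  Number the jobs of $\tau_i$ with deadline at most $d$ backwards, from $0$. The $k$th one has deadline at most $d-kT_i$. So $\tau_i$ contributes at most $\dem_i(d-t)$ to~\eqref{eq:demand}. Equality holds if $\tau_i$ has been periodic for long enough and has a deadline at $d$. Hence all job sets of $\tau$ satisfy the demand condition with capacity $\mu$ iff $\sum_i\dem_i(x)\leq\mu x$ for all integers $x\geq0$.

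  Let $K=\lceil1/\varepsilon\rceil$. Define $F_i(x)=\dem_i(x)$ for $x\leq D_i+KT_i$, and $F_i(x)=C_i(1+(x-D_i)/T_i)$ beyond that point. On $[D_i+kT_i,D_i+(k+1)T_i]$, the function $\dem_i$ is convex and rises from $(k+1)C_i$ to $(k+2)C_i$. For $k\geq K$, $F_i$ is its chord on this interval. Therefore $\dem_i\leq F_i\leq(1+\varepsilon)\dem_i$.

  Each $F_i$ is continuous and piecewise linear, with $O(K)$ integer breakpoints. We test whether $\sum_iF_i(x)\leq(1+\varepsilon)mx$ for all $x\geq0$ by inspecting the breakpoints and the final slope. If the test fails, then $\sum_i\dem_i(x)>mx$ for some integer $x$, and $\tau$ is infeasible. If it succeeds, Theorem~\ref{thm:main} applies with $\mu=(1+\varepsilon)m$. Since $1-1/\mu$ increases with $\mu$, equation~\eqref{eq:geom} gives $s(\mu,M)\leq(1+\varepsilon)s(m,M)$.
\end{proof}

Because $\mu$ and the execution times need not be integers, Theorem~\ref{thm:main} also gives a test for a fixed platform of $M$ unit-speed processors. Let $\rho<1$ be at least every density $C_i/D_i$. Let $\dem^\rho_i$ be $\dem_i$ with $C_i/\rho$ in place of $C_i$, and let $\lambda_\rho=\sup_{x>0}\rho\sum_i\dem^\rho_i(x)/x$. Measuring work in units of $\rho$ gives the processors speed $1/\rho$. Solving $s(\mu,M)=1/\rho$ for $\mu$, we find that Algorithm~\ref{algo} schedules $\tau$ whenever
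\[
  \lambda_\rho\leq\frac{\rho}{1-(1-\rho)^{1/M}} .
\]
The corresponding test for global EDF requires $\lambda_\rho\leq M-(M-1)\rho$~\cite{BBMS}. For large $M$, the admitted load rises from about $0.5M$ to $0.72M$ when $\rho=0.5$, and from about $0.1M$ to $0.39M$ when $\rho=0.9$.

\section{Conclusions and future work}
\label{sec:conclusions}

We have determined the speed that deadline-ordered online scheduling needs on $M$ identical processors to match $m$ unit-speed ones. It is exactly $1/(1-(1-1/m)^M)$, and thus below $e/(e-1)$ when $M=m$. By the first point of Theorem~\ref{thm:lower}, a clairvoyant scheduler that is promised only the demand condition needs the same speed. Under that promise, ignorance of future releases costs nothing in the worst case.

Our lower bound does not cover schedulers that use the values of the deadlines on feasible inputs, or that know the task set. For arbitrary job sets and $M=m$, the best online speed remains unknown, between $6/5$ and $s(m,m)$. Any improvement of the upper bound must use more about feasibility than the demand condition.

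Algorithm~\ref{algo} solves a flow problem at every tick and may preempt often. We have not evaluated it experimentally. Since every scheduler that preserves $\fsim$ has the same guarantee, it would be useful to find a cheaper rule that does so. Tasks with arbitrary deadlines are a further open case: successive jobs of one task must then exclude each other, which our plans do not enforce.

\appendix

\section{Proof of Lemma~\ref{lem:flow}}
\label{app:flow}

Cut the time axis at $0$, at $1$ and at all points $q^iX_j$. In each resulting bounded interval $I$, say that item $j$ is \emph{allowed} on processor $i$ if $I\subseteq[0,q^iX_j)$. Build a network with the following arcs:
\begin{itemize}
\item from the source to each item $j$, of capacity $a_j$;
\item from $j$ to each node $(j,I)$, of capacity $s|I|$;
\item from $(j,I)$ to a node $(I,i)$ whenever $j$ is allowed on $i$ in $I$, of infinite capacity;
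\item from each $(I,i)$ to the sink, of capacity $s|I|$.
\end{itemize}
Integrating a plan over each interval gives a flow that saturates the source arcs. Conversely, such a flow gives a plan, by dividing the flow on $(j,I)\to(I,i)$ by $s|I|$.

Consider the finite cuts in which $A$ is the set of items on the source side. Such a cut pays $a_j$ for each $j\notin A$. For each $I$, it also pays $s|I|$ per vertex of a vertex cover of the graph of allowed pairs between $A$ and the processors, and any cover can be chosen. By K\H{o}nig's theorem, the smallest cover has the size $\nu_I(A)$ of a maximum matching. By the max-flow min-cut theorem, a plan therefore exists iff
\[
  a(A)\leq s\sum_I|I|\,\nu_I(A)\qquad\text{for all }A.
\]

Let $x=X[A]$, let $u$ be an interior point of $I$, and let $0\leq i<M$. We claim that $\nu_I(A)\geq i+1$ iff $u<U_i(x)$. If $u<U_i(x)$, then for each $l\leq i$ we can match the item with horizon $x_l$ to processor $i-l$. Conversely, take a matching of size $i+1$ and let $l\leq i$. At least $i+1-l$ matched items have horizon at most $x_l$. One of them is on a processor numbered at least $i-l$, so $u<q^{\,i-l}x_l$. This proves the claim.

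It follows that $\sum_I|I|\,\nu_I(A)=\sum_{i<M}U_i(x)=R(x)$, as required. \qed

\section{Dense time}
\label{app:dense}

Let release times and deadlines be real, with finitely many releases in each bounded interval, and require~\eqref{eq:demand} for all real $t\leq d$. Feasibility still implies this condition with $\mu=m$. We show that the scheduling guarantee of Theorem~\ref{thm:main} persists with \emph{processor sharing}. This means that jobs run at piecewise constant rates, each at most $s$ and with sum at most $sM$.

Between releases, each positive $f_j$ now decreases at rate $1$. The sum $L_j=\sum_{i\leq j}\ell_i$ changes at rate $n_j-\mu$ but never drops below $0$, where $n_j$ counts the $i\leq j$ with $f_i>0$. Lemma~\ref{lem:queue} holds with the same proof, with integrals in place of sums.

In the absence of releases, $\ell$ and $f$ are continuous piecewise affine functions of time with finitely many pieces. By~\eqref{eq:horizon}, so are $X$ and $h$. Suppose that $\rct\fsim S$, and let $\Delta$ be the time until the next breakpoint of these functions. If there is none, all work is done. After time $\Delta$, each positive $f_j$ has become $f_j-\Delta$, and $L_j$ has become $\pos{L_j+(n_j-\mu)\Delta}$. This is a clock tick with $\Delta$ as the unit of time and work. All our definitions are invariant under that change of unit, so Theorem~\ref{thm:sim} supplies a vector $\rct^+$. We run each job at the constant rate $(\rct_j-\rct^+_j)/\Delta$.

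Since $R(X[A])$ is monotone in $A$, Lemma~\ref{lem:flow} shows that $\rct\fsim S$ is equivalent to
\[
  \sum_{j\in A}(\rct_j-h_j)\leq sR(X[A])\qquad\text{for all }A.
\]
During the step, the left-hand side is affine in time and the right-hand side is concave. The inequality holds at both ends, and hence throughout. A release may therefore interrupt the step at any moment. We then apply the request transition and start a new step. The relation always holds, and all deadlines are met as before.

At speed $(1+\varepsilon)s$, processor sharing can be avoided. Cut each step into quanta, multiply all rates by $1+\varepsilon$, and apply McNaughton's rule in each quantum. Only a release can interrupt a quantum. Between the $k$th and the $(k+1)$st release instants, use quanta shorter than $2^{-k}\varepsilon C_{\min}/((1+\varepsilon)s)$, where $C_{\min}$ is the least execution time seen so far. Job $j$ then loses at most $\varepsilon C_j$ to interruptions, out of the $(1+\varepsilon)C_j$ allotted to it. In the shared schedule it completes at the end of a step, so it completes no later in the new one.

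\end{document}
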